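# Private Boosting to Convergence: Cascades versus Linear Combinations of Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Private boosting algorithms share their privacy budget among their splits, so the noise grows with the ensemble and training has to stop early. We determine, up to logarithmic factors, how close to convergence an $(\varepsilon,\delta)$-differentially private ensemble can get. Our measure is the largest gain that a candidate leaf still offers when training ends. For linear combinations of trees of any fixed depth, trained on $m$ examples, the answer is $(m/\varepsilon^2)^{1/3}$. The lower bound holds for every loss, link and algorithm.

We then show that a change of model removes this barrier. A polynomial-time greedy algorithm builds a cascade of $O(\log m)$ ensembles and, on every sample, leaves a gain of only $\tilde O(\log N/\varepsilon)$, where $N$ is the number of candidate leaves. This is the accuracy of a *single* private split, whatever the number and depth of the trees, and no model can do substantially better. It follows that boosting at the rate of Matsushita's loss is possible with near-optimal private sample complexity. It also follows that one private model competes with all ensembles of bounded norm for the square, log and all M$\alpha$-losses at once.

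## 1 Introduction

Boosting keeps adding trees until no split improves the fit. Differential privacy (DP) works against this, because every split looks at the data again and the usual composition theorems charge for every look. Nock and Henecka (2020) asked how much of the convergence of boosted decision trees (DTs) survives under DP. They showed that proper losses with better boosting rates have more sensitive splitting criteria, up to $\Theta(\sqrt m)$ for Matsushita's loss, and designed the M$\alpha$-loss to interpolate between the extremes. Their guarantee for $T$ trees of depth $d$ assumes $Td\le\log m$.

Other analyses also pay for every round or every level (Dwork et al., 2010; Wang et al., 2020; Bun et al., 2020; Asadi et al., 2022). The notable exception is greedy covering, where an example is discarded once a selected rule touches it (Gupta et al., 2010; Kaplan et al., 2019; Bun and Fang, 2026). Boosting has to revisit its examples. Whether it can nevertheless be run to convergence has, to our knowledge, remained open. We show that the answer depends on how the trees are combined.

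**Our first contribution** is a lower bound for the standard model. Any private algorithm that returns a linear combination of bounded-depth trees can be forced to mispredict, by a constant, the class proportion in a leaf containing $\Omega((m/\varepsilon^2)^{1/3})$ examples. Tuning the loss or the budget cannot prevent this. The exponent is tight.

**Our second contribution** is a composition theorem for the exponential mechanism. It charges an example only for the squares of its contributions to the candidates that are actually selected.

**Our third contribution**, the main one, is a booster whose residual gain is polylogarithmic in $m$, with no assumption on the data. The curvature of the loss lets us pay for the privacy charges out of the decrease in training loss. Inputs that become too expensive are handed to another ensemble, and $O(\log m)$ ensembles suffice.

**Our fourth contribution** draws the consequences for learning. Under the weak learning assumption that lets confidence-rated boosting converge in $\tilde O(1/\eta)$ rounds, private boosting needs $\tilde O(1/\eta)$ rounds and a sample size linear in $1/\eta$, which is optimal. Without weak learning, we obtain an oracle inequality that holds simultaneously for a broad class of proper losses.

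Definitions are in §2, and §3 to §6 present the contributions in order. All proofs are in the appendix.

## 2 Definitions

▷ **Samples and models.** A sample is $\mathcal S=\{(x_i,y_i):i\in[m]\}$, with $x_i\in\mathcal X$, $y_i\in\{-1,1\}$ and $m\ge8$. A *predictor* is a map $p:\mathcal X\to[0,1]$ that estimates the probability of class $1$. It predicts class $1$ when $p(x)\ge1/2$.

We identify a leaf with the subset of $\mathcal X$ that reaches it, and write $\mathcal A$ for a public finite family of candidate leaves. On Boolean attributes, the leaves of DTs of depth at most $d$ form the family $\mathcal A_d$ of conjunctions of at most $d$ literals.

▷ **Losses.** A normalized symmetric proper loss is specified by its Bayes risk $\underline L$. This function is concave on $[0,1]$ and symmetric about $1/2$, with $\underline L(0)=0$ and $\underline L(1/2)=1$. Its canonical link $\psi$ is a selection of $\partial(-\underline L)$ on $(0,1)$ with $\psi(1-q)=-\psi(q)$. Its surrogate is
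$$F_{\underline L}(z)=\sup_{q\in[0,1]}\{\underline L(q)-qz\}.$$
The square, log and Matsushita losses have Bayes risks $4q(1-q)$, the binary entropy and $2\sqrt{q(1-q)}$, in increasing order. The M$\alpha$-loss has Bayes risk $2\alpha\sqrt{q(1-q)}+2(1-\alpha)\min\{q,1-q\}$.

▷ **Weights and gain.** The *weight* of an example is the probability that $p$ gives to the wrong label: $w(x,1)=1-p(x)$ and $w(x,-1)=p(x)$. These are the boosting weights of Nock and Henecka (2020, §5). For $A\subseteq\mathcal X$, let $m(A)$ be the number of examples in $A$, and let
$$w(A)=\sum_{i:\,x_i\in A}w(x_i,y_i),\qquad D(A)=\sum_{i:\,x_i\in A}y_i\,w(x_i,y_i).$$
Thus $D(A)$ is the number of positive examples in $A$ minus the number that $p$ predicts.

**Definition 1.** The *gain* of $A$ is $G(A)=D(A)^2/w(A)$, with $0/0=0$. The *residual gain* of $p$ is $\max_{A\in\mathcal A}G(A)$.

If $q$ is the weighted proportion of positives in $A$, then $G(A)=w(A)(1-4q(1-q))$. Hence, for the square, log and Matsushita losses,
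$$G(A)/2\;\le\;w(A)\,(1-\underline L(q))\;\le\;G(A).\tag{1}$$

A residual gain of at most $\lambda$ therefore has two meanings. First, no split into two candidate leaves lowers any of these three unnormalized criteria by more than $2\lambda$. Second, the average prediction in every nonempty candidate leaf is within $\sqrt{\lambda/m(A)}$ of its class proportion. The latter is a relative-error form of multiaccuracy (Hébert-Johnson et al., 2018).

▷ **Differential privacy.** An algorithm is $(\varepsilon,\delta)$-DP if its output laws $P,P'$ on any two samples that differ in one example satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. For samples that differ in $\nu$ examples, the same then holds with parameters $(\nu\varepsilon,\nu e^{\nu\varepsilon}\delta)$. This is *group privacy*.

We take $0<\varepsilon\le1$ throughout. In upper bounds, $0<\delta\le1/e$, we write $\Lambda=\ln(1/\delta)$, and $\beta\in(0,1)$ is a failure probability. The notation $\tilde O$ hides factors polynomial in $\log m$, $\Lambda$ and $\log(1/\beta)$.

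## 3 The Privacy vs Convergence Dilemma for Linear Combinations

**Definition 2.** A predictor $p$ is a *depth-$d$ linear model* if some linear combination $H$ of DTs of depth at most $d$ is positive wherever $p>1/2$ and negative wherever $p<1/2$.

On a finite domain, this covers every nondecreasing function of such a combination. It includes boosted ensembles with any link, ensembles whose output is clipped or monotonically recalibrated, and random forests. Without privacy, greedy descent on the log loss produces a depth-$d$ linear model with residual gain below $1$ on $\mathcal A_d$.

**Theorem 1.** *For every $d\ge1$ there is $c_d>0$ such that the following holds. Let $\varepsilon\ge1/m$, $\delta\le1/m$ and $s=\lfloor c_d(m/\varepsilon^2)^{1/3}\rfloor\ge1$. For every $(\varepsilon,\delta)$-DP algorithm that outputs depth-$d$ linear models on $\{0,1\}^m$, there is a sample of size $m$ on which, with probability more than $1/3$, some $A\in\mathcal A_d$ satisfies*
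$$m(A)\ge s\qquad\text{and}\qquad |D(A)|>\frac{2^{-d}}{100}\,m(A).$$
*In that event, the residual gain is $\Omega_d((m/\varepsilon^2)^{1/3})$.*

The theorem makes no assumption on running time, and Corollary 4 below matches it up to logarithmic factors. Only $O_d((\varepsilon m)^{2/3})$ of the attributes are used.

In the proof, fixed examples pin the sign of $H$ at a few points. Linearity then forces errors on a small private group, and a converged model has to compensate for these errors in a way that reveals the group's attribute frequencies. The fingerprinting method (Bun et al., 2014; Dwork et al., 2015) shows that a private algorithm cannot reveal them.

The obstacle is thus a small group that keeps influencing a large number of trees. We next measure this influence, and then change the model to limit it.

## 4 Paying Only for the Selected Updates

Consider a protocol with a bounded number of rounds. Before round $t$, the previous outputs determine whether to halt. If the protocol continues, they also determine a finite nonempty set $\mathcal C_t$, offsets $b_t(a)\in\mathbb R$, and contributions $u_t(a,z)\in[-1/2,1/2]$, for each $a\in\mathcal C_t$ and each possible example $z$. The protocol outputs $a_t$, drawn by the exponential mechanism (McSherry and Talwar, 2007):
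$$\Pr[a_t=a]\propto e^{\kappa U_t(a)},\qquad U_t(a)=b_t(a)+\sum_{i=1}^m u_t(a,(x_i,y_i)).$$

**Theorem 2.** *Suppose that $\sum_t u_t(a_t,z)^2\le V$ for every possible output sequence and every possible example $z$. Then the output sequence is $(\varepsilon,\delta)$-DP for*
$$\kappa=\frac{\varepsilon}{6\sqrt{\Lambda(V+\Lambda)}}.\tag{2}$$

The number of rounds does not appear in (2), and rejected candidates incur no charge.

The covering analysis of Gupta et al. (2010) concerns nonnegative contributions whose selected values have a bounded sum. Up to constants, it is the case $V=O(1)$. Theorem 2 allows both signs and sums squares, and boosting needs both features.

Accounting per individual, with removal of those whose budget is exhausted, appears in Feldman and Zrnic (2021) and Kaplan et al. (2021). Peinemann et al. (2024) apply it to boosted trees. Cohen and Lyu (2023) charge only for outcomes that hit a target set. The remaining difficulty is to recover a guarantee on the *whole* sample after such removals.

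## 5 Privacy and Boosting: Cascades

▷ **The algorithm.** Let $F(z)=\ln(1+e^{-z})$ and
$$K=\lceil\log_2m\rceil,\qquad B=2K+2,\qquad V=7K^2.$$
Each round offers all sets in $\mathcal A$. It may also offer further sets determined by earlier outputs. Let $N\ge2$ bound the number of sets offered in any round. Take $\kappa$ from (2), and put
$$\sigma=\kappa^{-1}\ln(3K^2Nm/\beta).$$
Every input $x\in\mathcal X$, whether or not it is in the sample, has a score $H(x)$ and two *accounts* $\phi(x,1)$ and $\phi(x,-1)$. Weights always refer to the current predictor $p=1/(1+e^{-H})$.

> **Algorithm CASCADE**
>
> Set $H\leftarrow0$ and $X_1\leftarrow\mathcal X$. For each stage $j=1,\dots,K$:
>
> **Step 1.** Set $Z\leftarrow X_j$ and $X_{j+1}\leftarrow\emptyset$. Set $\phi(x,y)\leftarrow F(yH(x))$ for all $x\in Z$ and $y=\pm1$.
>
> **Step 2.** Repeat at most $m$ times:
>
> - **2.1.** For each offered $A$ and each $c\in\{\pm2^{-2},\pm2^{-3},\dots,\pm2^{-K-2}\}$, let $U(A,c)=c\,D(A\cap Z)-2c^2\,w(A\cap Z)$. Let $U(\mathrm{stop})=2\sigma$. Draw a candidate with probability proportional to $e^{\kappa U}$. If it is $\mathrm{stop}$, end the stage.
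> - **2.2.** For all $x\in A\cap Z$, subtract $w(x,y)(yc-2c^2)$ from $\phi(x,y)$ for both labels $y$. Then add $c$ to $H(x)$.
> - **2.3.** Move each $x\in Z$ having $\phi(x,y)>B$ for some $y$ from $Z$ to $X_{j+1}$, and reset $H(x)\leftarrow-yK$.
>
> Return the sequence of draws, which defines $p=1/(1+e^{-H})$.

The label in Step 2.3 is unique, since only the account of $y=-\mathrm{sign}(c)$ increases in Step 2.2. During training, the state is stored only for the sample. To predict at a new input, one replays the draws at that input.

The result is a cascade. Each stage is an ordinary linear combination of leaves, started from the offset $0$ in the first stage and $\pm K$ afterwards. A stage either supplies the prediction for $x$ or passes $x$ to the next stage. This decision does not use the label of $x$.

**Theorem 3.** *CASCADE is $(\varepsilon,\delta)$-DP. Given membership tests for the offered sets, it runs in time polynomial in $m$ and $N$. On every sample, with probability at least $1-\beta$,*
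$$\max_{A\in\mathcal A}G(A)\;\le\;\lambda:=33K\sigma\;=\;O\!\left(\frac{\log^2m\cdot\log(1/\delta)\cdot\log(Nm/\beta)}{\varepsilon}\right).$$

Spending the entire budget on one exponential mechanism gives an additive error of order $\log N/\varepsilon$. Theorem 3 achieves this, up to logarithms, for a complete run of boosting. Theorem 7 below shows that order $\log N/\varepsilon$ is necessary for every model.

With $\mathcal A=\mathcal A_d$, constant $d$ and $\varepsilon$, and $\delta=m^{-2}$, Theorems 1 and 3 give an exponential separation. The residual gain is $\Omega(m^{1/3})$ for linear combinations and $O(\log^4m)$ for cascades built from the same leaves.

▷ **Why it works.** An account dominates the current loss of an example plus a constant multiple of its privacy charge in the stage. Capping the accounts therefore gives privacy. On the other hand, the sample's total account decreases by exactly the score of each selected update. So few examples can see their own label's account overflow.

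Many inputs may leave because the *other* label's account overflows. The reset in Step 2.3 classifies those correctly with high confidence, so they carry almost no loss into the next stage. As a result, the loss entering a stage roughly halves each time.

The sensitivity of the Bayes risk plays no role, because the Bayes risk is never used as a score. The step size $c$ is part of the candidate, which makes the score a sum of bounded terms. By (1), its maximum over $c$ still recovers the Matsushita gain within a constant factor whenever that gain is at least $1$.

The closest antecedent of the staged structure is PREM (Ghazi et al., 2025), which releases synthetic data with relative error by settling parts of the domain in logarithmically many phases. PREM maintains a histogram over $\mathcal X$, and its error contains a factor $\sqrt{\log|\mathcal X|}$. On $\{0,1\}^n$, this means exponential time and a factor $\sqrt n$. Theorem 3 has neither cost.

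▷ **Deep trees.** When $\mathcal A_d$ is too large to enumerate, one can take for $\mathcal A$ the leaves of stumps, and also offer every set selected so far intersected with one more test. Trees then grow top-down, as in Freund and Mason (1999), with $N$ polynomial in $m$ and the number of tests. The proof shows that, at the end of a stage, every offered node has gain at most $32\sigma$ on the region kept by that stage. Depth is unrestricted.

▷ **Back to linear combinations.** Removing Step 2.3 shows that Theorem 1 is tight.

**Corollary 4.** *For $\varepsilon\ge1/m$, there is an $(\varepsilon,\delta)$-DP algorithm, polynomial in $m$ and $N=|\mathcal A_d|$, that returns a depth-$d$ linear model. With probability at least $1-\beta$, its residual gain on $\mathcal A_d$ is $\tilde O((m/\varepsilon^2)^{1/3}\log N)$.*

## 6 Boosting with Cascades

▷ **With weak learning.** For a nonnegative vector $v\in\mathbb R^m$, let $G_v$ denote the gain computed with $v_i$ in place of $w(x_i,y_i)$.

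**Definition 3.** The sample satisfies the *$\eta$-weak learning assumption* ($\eta$-WLA) if $\max_{A\in\mathcal A}G_v(A)\ge\eta\sum_iv_i$ for every $v\ge0$.

For stumps, (1) shows that this is equivalent, up to a factor $2$ in $\eta$, to always having a split of normalized Matsushita risk at most $1-\eta$. Confidence-rated AdaBoost then reaches error $\xi$ in $O(\log(1/\xi)/\eta)$ rounds (Schapire and Singer, 1999). By Cauchy–Schwarz, the classical assumption of an edge $\gamma$ gives $\eta=\gamma^2/2$. When the useful leaves are small, $\eta$ can be as large as order $\gamma$.

**Theorem 5.** *Under the $\eta$-WLA, with probability at least $1-\beta$, CASCADE makes $O(\log^3m/\eta)$ updates and has training error at most $2\lambda/(\eta m)$. If the sample is i.i.d. and satisfies the $\eta$-WLA almost surely, then with probability at least $1-2\beta$ the test error is*
$$\tilde O\!\left(\frac{\log N}{\varepsilon\,\eta\,m}\right).$$

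The algorithm does not need to know $\eta$. Private smooth boosting, with the exponential mechanism as weak learner, gives $1/\gamma^2$ in place of $1/\eta$ (Bun et al., 2020; Asadi et al., 2022). This can be quadratically larger. The generic learner of Kasiviswanathan et al. (2008) attains $1/\eta$, but enumerates exponentially many ensembles.

For a concrete case, recall that an $r$-of-$k$ function on $\{0,1\}^n$, with $1\le r\le k$, is positive when at least $r$ of $k$ unknown attributes equal $1$.

**Corollary 6.** *The $r$-of-$k$ functions can be learned to error $\xi$ under any distribution, with $(\varepsilon,\delta)$-DP and in polynomial time, from $\tilde O(rk\log n/(\varepsilon\xi))$ examples.*

The factor $rk\log n$ is the mistake bound of non-private Winnow (Littlestone, 1988). Stumps may have edge only $1/k$ here, so edge-based private boosting gives $k^2$. To our knowledge, near-linear dependence on $k$ in polynomial time was available only for disjunctions and conjunctions, through covering (Kaplan et al., 2019).

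Theorems 3 and 5 are optimal up to logarithmic factors, even with unrestricted models and running time.

**Theorem 7.** *Let $r,n\ge1$ be integers, $m\ge rn/\varepsilon$, $\delta\le\varepsilon/10$ and $\eta=1/(3r)$. There are a family $\mathcal A$ with $|\mathcal A|\le r2^n+1$ and a distribution over samples satisfying the $\eta$-WLA with the following property. Every $(\varepsilon,\delta)$-DP algorithm has expected residual gain at least $n/(48\varepsilon)$ and expected training error at least $n/(48\varepsilon\eta m)$.*

Here $n=\Omega(\log|\mathcal A|)$ whenever $r\le2^n$.

▷ **Without weak learning.** In the *calibrated* version of CASCADE, each round also offers the sets $\{H\le t\}$ and $\{H\ge t\}$ for all $t\in2^{-K-2}\mathbb Z\cap[-B,B]$. This adds $O(m\log m)$ to $N$. For $f=\sum_{A\in\mathcal A}c_A\mathbf 1_A$, put
$$\|f\|=\sum_{A\in\mathcal A}|c_A|\sqrt{m(A)/m}.$$

**Theorem 8.** *Suppose that $\lambda<m/2$. Let $\bar p$ be the output of calibrated CASCADE, clipped to $[\lambda/m,1-\lambda/m]$. With probability at least $1-\beta$, simultaneously for all Bayes risks with $\underline L(q)\le2\sqrt{q(1-q)}$ and all such $f$,*
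$$\frac1m\sum_iF_{\underline L}\big(y_i\psi(\bar p(x_i))\big)\le\frac1m\sum_iF_{\underline L}\big(y_if(x_i)\big)+\big(2\|f\|+16+8\ln m\big)\sqrt{\frac\lambda m}.$$

The theorem covers the square loss, the log loss and every M$\alpha$-loss, from the 0/1 loss to Matsushita's. The loss can thus be chosen after training, with no further privacy cost. The passage from calibration and multiaccuracy to many losses follows Gopalan et al. (2023). Our relative-error guarantee is what lets it accommodate Matsushita's unbounded link with only a logarithmic overhead.

A tree with $s$ leaves and values in $[-1,1]$ has $\|f\|\le\sqrt s$. Bounds for private $\ell_1$-constrained optimization over leaves depend instead on $\sum_A|c_A|$, which can equal $s$ (Talwar et al., 2015; Bassily et al., 2021). Those bounds treat one loss at a time, although they have a better exponent in $m$ for smooth losses.

## 7 Conclusion

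Privacy imposes a polynomial barrier on the convergence of linear combinations of bounded-depth trees, whichever loss is used. Letting an ensemble pass its expensive inputs to another ensemble reduces that barrier, up to logarithms, to the cost of one split.

Our upper bounds use $\delta>0$, whereas Nock and Henecka work with pure DP. Theorems 3 and 8 concern the training sample. We have not optimized the constants or logarithmic factors, and we make no empirical claim.

# Appendix on Proofs

## A. Proof of Theorem 1

Let $\nu=2^{d-1}$, $\theta=2^{-d}/100$, $C=56de^\nu$ and $n=\lceil(C\varepsilon s)^2\rceil$. Since $\varepsilon\ge1/m$, we have $s\le c_dm$. Hence $s\delta\le c_d$ and $sn\le(c_d+C^2c_d^3)m$. Choose $c_d$ small enough that
$$25\nu sn\le m,\qquad 2\nu e^\nu s\delta\le\frac1{112d}.\tag{3}$$
We use $d-1+n\le m$ attributes and fix the others to zero. An input is written $(b,x)\in\{0,1\}^{d-1}\times\{0,1\}^n$.

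Call a run *accurate* if $|D(A)|\le\theta\,m(A)$ for all $A\in\mathcal A_d$ with $m(A)\ge s$. Suppose, for a contradiction, that on every sample the run is accurate with probability at least $2/3$.

▷ **The sample.** Let $\chi(b)=(-1)^{\sum_lb_l}$, and let $e_j$ be the $j$th unit vector. Given rows $R_1,\dots,R_s\in\{0,1\}^n$, include the following examples for every $b$:

- the example $((b,R_i),\chi(b))$ for each $i\in[s]$, whose weight we call $w_{bi}$;
- $4s$ copies of $((b,e_j),-\chi(b))$ for each $j\in[n]$, whose weight we call $a_{bj}$;
- $m_b\ge20sn$ copies of $((b,0),\chi(b))$, whose weight we call $a_{b0}$.

By (3), the numbers $m_b$ can be fixed so that there are exactly $m$ examples. Changing one row changes at most $\nu$ examples.

▷ **An accurate model reveals the columns.** Fix an accurate run. The leaf that specifies $b$ and $x_j=1$ contains between $4s$ and $5s$ examples, so
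$$\Big|\sum_iR_{ij}w_{bi}-4s\,a_{bj}\Big|\le5\theta s.\tag{4}$$
In particular, $a_{bj}\le(1+5\theta)/4<1/2$. The leaf that specifies only $b$ gives $m_ba_{b0}\le4sn+\theta(m_b+5sn)$, so $a_{b0}<1/2$ too. By Definition 2,
$$\chi(b)H(b,0)>0,\qquad\chi(b)H(b,e_j)<0\qquad\text{for all }b,j.$$

We now use the classical fact that parity annihilates low-degree polynomials (Minsky and Papert, 1969). The function $H$ is a multilinear polynomial of degree at most $d$. In the sum $\Gamma(x)=\sum_b\chi(b)H(b,x)$, every monomial that omits one of the $d-1$ variables of $b$ cancels. So $\Gamma$ is affine, and for $x\ne0$,
$$\Gamma(x)=\sum_jx_j\Gamma(e_j)-\Big(\sum_jx_j-1\Big)\Gamma(0)<0.$$
Every nonzero row thus has some $b$ with $\chi(b)H(b,R_i)<0$, which forces $w_{bi}\ge1/2$. Hence $1/2\le\sum_bw_{bi}\le\nu$ for every nonzero row.

Let $f_j=\min\{1,8\sum_ba_{bj}\}\in[0,1]$. This is a function of the output alone, defined on every run. Let $\bar R_j=\frac1s\sum_iR_{ij}$. Multiplying (4) by $2/s$ and summing over $b$ shows that, on accurate runs,
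$$\bar R_j-\tfrac1{20}\le f_j\le2^d\bar R_j+\tfrac1{20}.$$
Therefore, for every matrix $R$,
$$\tfrac23\bar R_j-\tfrac1{20}\le\mathbb E[f_j\mid R]\le2^d\bar R_j+\tfrac1{20}+\tfrac13.\tag{5}$$

▷ **The output is correlated with the rows.** We use the correlation argument of Dwork et al. (2015), with a prior that is uniform in log-odds as in Peter et al. (2024). Draw $\mu_1,\dots,\mu_n$ independently from $[\theta,1-\theta]$ with density $1/(I\mu(1-\mu))$, where $I=2\ln\frac{1-\theta}\theta\le11d$. Then draw the $R_{ij}$ independently from $\mathrm{Bernoulli}(\mu_j)$.

Let $g_j(\mu)=\mathbb E[f_j\mid\mu_j=\mu]$. By (5),
$$g_j(1-\theta)-g_j(\theta)\ge\tfrac23(1-\theta)-\tfrac1{100}-\tfrac1{10}-\tfrac13\ge\tfrac15.$$
Differentiating the probability of column $j$ gives
$$\mu(1-\mu)g_j'(\mu)=\mathbb E\Big[f_j\sum_i(R_{ij}-\mu)\;\Big|\;\mu_j=\mu\Big].$$
Integrate against the prior and sum over $j$. With $T_i=\sum_jf_j(R_{ij}-\mu_j)$, we get
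$$\sum_i\mathbb E\,T_i=\frac1I\sum_j\big(g_j(1-\theta)-g_j(\theta)\big)\ge\frac n{55d}.\tag{6}$$

▷ **Privacy forbids this correlation.** Let $f'$ come from a run in which row $i$ is replaced by a fresh draw with the same means, and put $T_i'=\sum_jf_j'(R_{ij}-\mu_j)$. Given the means, $f'$ is independent of $R_i$. Hence $\mathbb E\,T_i'=0$ and $\mathbb E|T_i'|\le\sqrt n/2$.

Condition on the means and on both matrices. The two outputs then satisfy the privacy inequalities with parameters $\nu\varepsilon$ and $\delta'=\nu e^\nu\delta$. Integrating tail probabilities over $[0,n]$ and removing the conditioning gives
$$\mathbb E(T_i)_+\le e^{\nu\varepsilon}\,\mathbb E(T_i')_++\delta'n,\qquad\mathbb E(T_i)_-\ge e^{-\nu\varepsilon}\,\mathbb E(T_i')_--\delta'n.$$
Thus $\mathbb E\,T_i\le(e^{\nu\varepsilon}-1)\sqrt n/2+2\delta'n$. Using $e^{\nu\varepsilon}-1\le e^\nu\varepsilon$, $\sqrt n\ge C\varepsilon s$ and (3),
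$$\sum_i\mathbb E\,T_i\le\tfrac12e^\nu\varepsilon s\sqrt n+2s\delta'n\le\frac n{112d}+\frac n{112d}=\frac n{56d}.$$
This contradicts (6).

Finally, a leaf that violates accuracy has $G(A)\ge D(A)^2/m(A)\ge\theta^2s$. ∎

## B. Proof of Theorem 2

Let $\mathcal S'$ be obtained from $\mathcal S$ by replacing $z$ with $z'$. Let $P,P'$ be the corresponding laws of the output sequence. Write $\mathbb E'$ for expectation under $P'$, and $\mathbb E_t'$ for its conditional version given the outputs before round $t$. Put
$$v_t=\kappa\big(u_t(a_t,z)-u_t(a_t,z')\big),$$
with $v_t=0$ after halting. On every output sequence, $|v_t|\le\kappa$ and $\sum_tv_t^2\le4\kappa^2V$.

By Jensen's inequality, the likelihood ratio satisfies
$$\frac P{P'}=\prod_t\frac{e^{v_t}}{\mathbb E_t'e^{v_t}}\le\exp\Big(\sum_t(v_t-\mathbb E_t'v_t)\Big).$$

Let $\rho=1+2\Lambda/\varepsilon\le3\Lambda/\varepsilon$. By (2), $\rho\kappa\le1/2$ and $4\rho^2\kappa^2V\le\Lambda$. We use the inequality $e^{v-v^2}\le1+v$ for $v\ge-1/2$ (see Cesa-Bianchi et al., 2007). It gives
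$$\mathbb E_t'\exp(\rho v_t-\rho^2v_t^2)\le1+\rho\,\mathbb E_t'v_t\le\exp(\rho\,\mathbb E_t'v_t).$$
Iterating conditional expectations yields
$$\mathbb E'\exp\Big(\rho\sum_t(v_t-\mathbb E_t'v_t)-\rho^2\sum_tv_t^2\Big)\le1.$$
Hence $\mathbb E'[(P/P')^\rho]\le e^{4\rho^2\kappa^2V}\le e^\Lambda$. By Markov's inequality,
$$P\big[P/P'>e^\varepsilon\big]\le e^{-(\rho-1)\varepsilon}\,\mathbb E'[(P/P')^\rho]\le e^{-2\Lambda+\Lambda}=\delta.$$
So $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$. ∎

## C. Proof of Theorem 3

CASCADE is a protocol of the form in §4. The candidate $\mathrm{stop}$ has offset $2\sigma$ and zero contributions. A pair $(A,c)$ has offset zero and contributions
$$u((A,c),(x,y))=\mathbf 1[x\in A\cap Z]\;w(x,y)\,(yc-2c^2).$$
At every $x\in\mathcal X$, the whole state is a function of the previous draws. Since $|c|\le1/4$,
$$|u|\le\tfrac38,\qquad u^2\le\tfrac94\,c^2\,w(x,y)\,\mathbf 1[x\in A\cap Z].\tag{7}$$
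Note that $K\ge3$ and $\sigma\ge1$. We first prove two lemmas.

**Lemma 9.** *Fix a stage $j$, an input $x\in X_j$ and a label $y$. Let $Q(x,y)$ be the sum of $c^2w(x,y)$ over the updates applied to $x$ so far in this stage. Then*
$$\phi(x,y)\ge F(yH(x))+Q(x,y)$$
*holds at the start of the stage and after each Step 2.2 applied to $x$.*

*Proof.* Equality holds at the start. For an update, let $w=1/(1+e^{yH(x)})$. As in Collins et al. (2002),
$$F(yH(x)+yc)-F(yH(x))=\ln\big(1+w(e^{-yc}-1)\big)\le w(-yc+c^2)=-u-c^2w.\tag{8}$$
So $F+Q$ increases by at most $-u$, which is the change in $\phi$. ∎

**Lemma 10.** *If $A$ is offered and $G(A\cap Z)\ge1$, then $\max_cU(A,c)\ge\frac3{32}G(A\cap Z)$.*

*Proof.* Write $D,w,G$ for the values on $A\cap Z$, and let $c^*=D/(4w)$. Since $1\le G\le|D|\le w\le m$, we have $2^{-K-2}\le|c^*|\le1/4$. So some allowed step equals $\tau c^*$ with $\tau\in[1/2,1]$. Its score is $\tau(2-\tau)G/8\ge3G/32$. ∎

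▷ **Privacy.** An account starts at a value of at most $F(-K)\le K+1$. It moves by at most $3/8$ per round and is frozen once it exceeds $B$. By Lemma 9, $Q(x,y)\le B+3/8$ in each stage. By (7), for every example and every sequence of draws,
$$\sum_tu_t^2\le K\cdot\tfrac94\big(B+\tfrac38\big)\le7K^2=V.$$
Theorem 2 applies.

▷ **The draws are nearly greedy.** There are at most $Km$ rounds, each with at most $2(K+1)N+1\le3KN$ candidates. This also proves the claim on running time.

In one round, the probability of drawing a score more than $\sigma$ below the maximum is at most $3KNe^{-\kappa\sigma}$. With probability at least $1-\beta$, this never happens. We work on that event from now on.

Since $U(\mathrm{stop})=2\sigma$, every selected update has score at least $\max\{\sigma,\max U-\sigma\}\ge\frac12\max U$. By Lemma 10 and $\sigma\ge1$, its score $U_t$ satisfies
$$U_t\ge\sigma,\qquad U_t\ge\tfrac3{64}\max_{A\in\mathcal A}G(A\cap Z).\tag{9}$$
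If $\mathrm{stop}$ is selected, all scores are at most $3\sigma$. Lemma 10 then gives
$$G(A\cap Z)\le32\sigma\qquad\text{for every offered }A.\tag{10}$$

▷ **The incoming loss halves.** Let $\Phi_j=\sum_{i:\,x_i\in X_j}F(y_iH(x_i))$, evaluated when stage $j-1$ ends, with $\Phi_1=m\ln2$.

During stage $j$, consider $\sum_{i:\,x_i\in X_j}\phi(x_i,y_i)$, where inputs that have left $Z$ keep their last account. This sum starts at $\Phi_j$ and decreases by exactly $U_t>0$ at each update. Its terms are nonnegative by Lemma 9. So at most $\Phi_j/B$ examples leave because their own label's account exceeds $B$.

After the reset, each of these examples has loss $F(-K)\le B/2$. Every other example that leaves has loss $F(K)\le e^{-K}\le1/m$. Thus
$$\Phi_{j+1}\le\Phi_j/2+1.$$
It follows that $\Phi_j\le m\ln2$ for all $j$, and that $\Phi_{K+1}\le3$. Stage $j$ makes at most $\Phi_j/\sigma<m$ updates, so it ends by drawing $\mathrm{stop}$.

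▷ **Assembling the stages.** Let $Z_j$ be the value of $Z$ when stage $j$ ends. The sets $Z_1,\dots,Z_K,X_{K+1}$ partition $\mathcal X$, and $H$ never changes on $Z_j$ after stage $j$. So (10) holds on $Z_j$ for the final predictor.

The formula $G(A)=\sup_{c\in\mathbb R}\{2cD(A)-c^2w(A)\}$ shows that $G$ is subadditive over disjoint unions. Moreover, $G\le w$ and $w(x,y)=1-e^{-F(yH(x))}\le F(yH(x))$. Hence
$$G(A)\le\sum_{j=1}^KG(A\cap Z_j)+\Phi_{K+1}\le32K\sigma+3\le\lambda.\tag{11}$$
This holds for every $A\in\mathcal A$. More generally, it holds for any $A$ such that each $A\cap Z_j$ is either empty or the intersection of $Z_j$ with a set offered in the last round of stage $j$. ∎

## D. Proof of Corollary 4

Run one stage with $\mathcal A=\mathcal A_d$, without Step 2.3, for at most $T=\lceil(\varepsilon m)^{2/3}\rceil\le m$ rounds. Use $V=T$ in (2), and define $\sigma$ from $\kappa$ as before. The output is a depth-$d$ linear model, and it is private by (7) and Theorem 2.

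With probability at least $1-\beta$, (9) and (10) hold. By (8), each update then lowers the total loss by at least $\sigma\ge\sqrt T/\varepsilon$. Since $T\sigma\ge m>\Phi_1$, the candidate $\mathrm{stop}$ is drawn within $T$ rounds. The residual gain is therefore at most $32\sigma=\tilde O(\sqrt T\log N/\varepsilon)$, as claimed. ∎

## E. Proof of Theorem 5

Work on the event of Appendix C. Applying the WLA to the final weights gives $w(\mathcal X)\le\lambda/\eta$. Every misclassified example has weight at least $1/2$, which proves the bound on training error.

Within a stage, let $L=\sum_{i:\,x_i\in Z}F(y_iH(x_i))$. By Lemma 9, each term is at most $B$ before a draw. Since $1-e^{-F}\ge F/(1+F)$ and $B+1\le3K$, we have $w(Z)\ge L/(3K)$.

Apply the WLA to the current weights, set to zero outside $Z$. By (9), each update has $U_t\ge\eta L/(64K)$. By (8), the update lowers $L$ by at least $U_t$, and departures from $Z$ can only lower it further. Also $L\ge U_t\ge1$ before every update, and $L\le m$ at the start of the stage. So a stage has at most $1+64K\ln m/\eta$ updates. The total is at most $T=O(\log^3m/\eta)$.

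At most $M=(3KN+1)^{T+K}$ predictors arise from sequences of at most $T+K$ draws, and this collection does not depend on the sample. By the multiplicative Chernoff bound and a union bound, the following holds with probability at least $1-\beta$: each of these predictors has test error at most twice its training error plus $8\ln(M/\beta)/m$. This gives the last claim. ∎

## F. Proof of Corollary 6

Let $\mathcal A$ consist of $\mathcal X$ and the sets $A_l=\{x:x_l=1\}$ for $l\in[n]$. By Theorem 5, it suffices to verify the WLA with $\eta=1/(16rk)$.

Let $J$ be the set of relevant attributes, and let $f(x)=\sum_{l\in J}x_l$. Every example satisfies
$$y\big(f(x)-r+\tfrac12\big)\ge\max\Big\{\tfrac12,\frac{f(x)}{2r}\Big\}.$$
Fix $v\ge0$, and write $v(A)$ and $D_v(A)$ for the analogues of $w(A)$ and $D(A)$. Let $g=\max_{A\in\mathcal A}G_v(A)$ and $E=\sum_iv_iy_i(f(x_i)-r+\frac12)$. The inequality above gives $v(\mathcal X)\le2E$ and $\sum_{l\in J}v(A_l)\le2rE$. By Cauchy–Schwarz and $r\le k$,
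$$E=\sum_{l\in J}D_v(A_l)-\big(r-\tfrac12\big)D_v(\mathcal X)\le\sqrt{gk\cdot2rE}+r\sqrt{2gE}\le2\sqrt{2rk\,gE}.$$
Hence $g\ge E/(8rk)\ge v(\mathcal X)/(16rk)$. ∎

## G. Proof of Theorem 7

Let $\mathcal X$ consist of $r$ disjoint blocks of $n$ points and one extra point $\bot$. Let $\mathcal A$ contain $\{\bot\}$ and every subset of every block. Give the $rn$ block points independent uniform labels, and include each of them $s=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$ times. Complete the sample with copies of $(\bot,1)$.

The sample is covered by $2r+1\le3r$ sets of $\mathcal A$ on each of which the label is constant. On such a set, gain equals weight. So the $\eta$-WLA holds.

Fix a block point $x$ and all other labels. Write $\mathbb E_\pm$ for expectation when $x$ has label $\pm1$. Group privacy gives $\mathbb E_+p(x)\le e\,\mathbb E_-p(x)+e/10$. Therefore
$$\mathbb E_+[1-p(x)]+\mathbb E_-[p(x)]\ge\frac1e-\frac1{10}>\frac14.$$
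Summing over block points,
$$\mathbb E\,w(\mathcal X)\ge\frac{rns}8\ge\frac n{48\varepsilon\eta}.$$
The WLA turns this into the bound on the residual gain. The same argument applies to the private predictor $\mathbf 1[p\ge1/2]$, whose total weight is the number of training errors. ∎

## H. Proof of Theorem 8

Work on the event of Appendix C. On each $Z_j$, the function $H$ takes values in $2^{-K-2}\mathbb Z$, and $|H|\le\max_yF(yH)\le B$ by Lemma 9. So (11) also applies to all sets $\{p\le t\}$ and $\{p\ge t\}$.

Let $\zeta=\lambda/m$ and $\bar p_i=\bar p(x_i)$. Write $\bar w_i$ and $\bar D$ for the weights and signed sums of $\bar p$. Clipping changes each weight by at most $\zeta$.

▷ **Linearization.** By symmetry, $y_i\psi(\bar p_i)=-\psi(\bar w_i)$. So the supremum defining $F_{\underline L}(y_i\psi(\bar p_i))$ is attained at $q=\bar w_i$. Using the same $q$ to bound $F_{\underline L}(y_if(x_i))$ from below gives
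$$\sum_i\Big(F_{\underline L}(y_i\psi(\bar p_i))-F_{\underline L}(y_if(x_i))\Big)\le\sum_iy_i\bar w_if(x_i)-\sum_iy_i\bar w_i\psi(\bar p_i).\tag{12}$$

▷ **The first sum.** For $A\in\mathcal A$,
$$|\bar D(A)|\le\sqrt{\lambda m(A)}+\zeta m(A)\le2\sqrt{\lambda m(A)}.$$
So the first sum on the right of (12) is at most $2\|f\|\sqrt{\lambda m}$.

▷ **The second sum.** Let $A=\{p\le t\}$ with $\zeta\le t\le1/2$. The negative examples in $A$ have total weight at most $mt$, so $w(A)\le2mt+|D(A)|$. Together with $D(A)^2\le\lambda w(A)$, this gives $|D(A)|\le\lambda+\sqrt{2\lambda mt}$. Since $\lambda\le mt$,
$$|\bar D(\{p\le t\})|\le2\lambda+\sqrt{2\lambda mt}\le4\sqrt{\lambda mt}.\tag{13}$$
Concavity and $\underline L(0)=0$ give $-\psi(t)\le\underline L(t)/t\le2/\sqrt t$.

For $a>0$, let $I_a=\{i:-\psi(\bar p_i)>a\}$. Suppose that $I_a$ is nonempty, and let $t=\max_{i\in I_a}\bar p_i\in[\zeta,1/2)$. Since $\psi$ is nondecreasing, $I_a=\{i:p(x_i)\le t\}$. Moreover, $\sqrt\zeta\le\sqrt t\le\min\{1,2/a\}$. Integrating (13) over $a$ yields
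$$\Big|\sum_{i:\,\bar p_i<1/2}y_i\bar w_i\psi(\bar p_i)\Big|\le\int_0^{2/\sqrt\zeta}4\sqrt{\lambda m}\,\min\{1,2/a\}\,da=4\sqrt{\lambda m}\,\Big(2+\ln\frac1\zeta\Big).$$
The examples with $\bar p_i>1/2$ satisfy the same bound by symmetry, and $\psi(1/2)=0$. Since $1/\zeta\le m$, the second sum in (12) has absolute value at most $(16+8\ln m)\sqrt{\lambda m}$. Dividing (12) by $m$ completes the proof. ∎
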